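\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\filtr}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\mean}{\mathsf m}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\title{The Inference Complexity of Averaged Stochastic Gradient Descent Takes Every Exponent Between Four and Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
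Belomestny, Naumov and Samsonov proved that averaged stochastic gradient
descent with step sizes of order $k^{-\gamma}$ needs at least order
$\varepsilon^{-6}$ iterations before its Gaussian approximation error
and the error of a trajectory-based variance estimate both fall below
$\varepsilon$. Their variance bound relies on Gaussian gradient noise.
We determine, in dimension one, how the answer depends on the noise.
Near every noise law $P$ with a finite fourth moment, the minimax joint
error has order $n^{1/2-\gamma}+n^{\gamma-1}+\rho_n(P)$. Here
$\rho_n(P)$ measures how far the mean of $P$ can move under simultaneous
$\chi^2$ and Wasserstein constraints. One estimator attains this rate
for all $P$ without knowing $P$. For a fixed noise law, the complexity
exponent at the best $\gamma$ can be any number in $[4,6]$. It equals
six whenever the noise has a density bounded below on some interval,
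and also for a purely atomic law. It equals four for finitely supported
noise, and also for a law with a bounded density.
\end{abstract}

\section{Introduction}

We study how the law of the gradient noise affects the cost of inference
from one run of stochastic gradient descent (SGD). For a strongly convex
$f:\rset\to\rset$ with minimizer $\theta^\star$, an unbiased gradient
oracle $F$, and i.i.d.\ observations $Z_k$, the iterates and their
Polyak--Ruppert average are
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},Z_k),
 \qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
We call the distribution of $\eta=F(\theta^\star,Z)$ the \emph{noise law}.
For $\alpha_k\asymp k^{-\gamma}$ with $1/2<\gamma<1$, the theorem of
\citet{PJ} gives
\[
 \sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{\mathrm d}N(0,\Sigma_\infty),
 \qquad \Sigma_\infty=\frac{\PE\eta^2}{h^2},\quad h=f''(\theta^\star).
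\]

\citet{BNS} ask for the number of iterations after which this
approximation has Kolmogorov error at most $\varepsilon$ and
$\Sigma_\infty$ can be estimated from the iterates with relative mean
error at most $\varepsilon$. They find two obstructions. On a nonlinear
example with Rademacher noise, the first error has order
$n^{1/2-\gamma}+n^{\gamma-1}$. On a quadratic family with Gaussian noise,
the second is at least of order $n^{-(1-\gamma)/2}$. The first obstruction
alone forces $n\gtrsim\varepsilon^{-4}$, and the two together force
$n\gtrsim\varepsilon^{-6}$.

The change of noise law between the two examples matters. In the second
argument, a change of $h$ translates the law of each observed gradient,
and a small translation of a Gaussian law is hard to detect. A translate
of a uniform law has infinite relative entropy, and a small translate of
the Rademacher law is singular to it. That argument therefore does not
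say for which noise laws the exponent six is correct.

We show that the answer is governed by the following quantity. For a
centered law $P$, put
\begin{equation}\label{eq:rho}
 \rho_n(P)=n^{\gamma/2}\sup\left\{\Bigl|\int y\,Q(\mathrm dy)\Bigr|:\
 \chi^2(Q\Vert P)\le\frac1n,\quad W_4(Q,P)\le n^{-\gamma/2}\right\}.
\end{equation}
The first constraint says that $n$ samples cannot reliably tell $Q$ from
$P$. The second says that an oracle which is Lipschitz in $L^4$ can carry
$P$ to $Q$ over the typical distance between an iterate and the minimizer.
Dropping the second constraint gives the bound
$\rho_n(P)\lesssim n^{-(1-\gamma)/2}$. Gaps in the support of $P$ obstruct
transport and can make $\rho_n(P)$ much smaller.

The paper makes three contributions.
\begin{enumerate}
\item We prove that, near every noise law $P$, the relative error of any
variance estimator is at least of order $\rho_n(P)$, up to a term of order
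$n^{\gamma-1}$ (Theorem~\ref{thm:lower}). The main tool turns pairs of
statistically close laws, one pair for each distance from the minimizer,
into two Lipschitz oracles with different curvatures
(Lemma~\ref{lem:oracles}). No density is needed.

\item We construct one estimator with relative error
$O(\rho_n(P)+n^{\gamma-1}+n^{-1/4})$ for all $P$
(Theorem~\ref{thm:upper}). It uses neither $P$ nor $\theta^\star$.
Consequently the local minimax joint error has exact order
\[
 n^{1/2-\gamma}+n^{\gamma-1}+\rho_n(P)
\]
(Theorem~\ref{thm:joint}).

\item For classes with one fixed noise law, we show that the complexity
at the best $\gamma$ is $\Theta(\varepsilon^{-6})$ if the law has a density
bounded below on an interval, and $\Theta(\varepsilon^{-4})$ if its support
has enough gaps. Explicit bounded laws give every exponent in between
(Theorem~\ref{thm:fixed}). Absolute continuity is neither necessary nor
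sufficient for the exponent six.
\end{enumerate}
All results are scalar and concern the schedule and the joint criterion of
\citet{BNS}. ``Near $P$'' means within $W_4$-distance $n^{-\gamma/2}$.
When the noise law equals $P$ exactly, our upper bound still holds for
every $P$, but we prove that it is sharp only for the laws in
Theorem~\ref{thm:fixed}.

\subsection{Related work}

\paragraph{Gaussian approximation.}
Berry--Esseen bounds for averaged SGD are due to \citet{SZ} and
\citet{sgd}, and \citet{BNS} prove the sharpness of the rate
$n^{1/2-\gamma}+n^{\gamma-1}$. \citet{BMNS} settle the linear case. We need
the nonlinear rate uniformly over our classes and for a general noise law.
Lemma~\ref{lem:gauss} obtains it by the methods of these papers, using the
objective of \citet{BNS}.

\paragraph{Variance estimation from the iterates.}
\citet{chen} and \citet{ZCW} analyze batch-means estimators, and
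\citet{WZLW} reach the rate $n^{-(1-\gamma)/2}\sqrt{\log n}$ by bias
reduction. The lower bound $n^{-(1-\gamma)/2}$ originates with
\citet{NH}; its scalar form is Theorem~3.2 of \citet{BNS}. These are the
results closest to ours. They describe the worst case over noise laws,
whereas we find the dependence on the law. Our estimator builds on the
regression of gradients on iterates, which to our knowledge was also
proposed for this problem by \citet{NH}.

\paragraph{Moduli of continuity and transport.}
The description of minimax rates for linear functionals by a modulus of
continuity, with a matching estimator obtained by duality, goes back to
\citet{DL} and \citet{JN}. \citet{PW} work with a $\chi^2$ modulus.
Lemma~\ref{lem:dual} follows this scheme and also uses the Lagrangian form
of a Wasserstein constraint \citep{BM}. Those results do not apply directly
here, because the law of each observation depends on the current iterate
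and the center of the Wasserstein ball is unknown. Our oracles use a time
average of the displacement interpolation of \citet{McCann}. In location
models, a jump of the noise density permits faster estimation \citep{IH}.
Theorem~\ref{thm:fixed}(a) shows that no such gain is available here.

\paragraph{Notation.}
For a law $A$ on $\rset$, we write $\mean(A)$, $H_A$ and $q_A$ for its mean,
distribution function and quantile function. We set
$\chi^2(B\Vert A)=\int(\mathrm dB/\mathrm dA-1)^2\,\mathrm dA$, which is
infinite unless $B\ll A$. The Kolmogorov distance is $\dk$, and
$\norm{\cdot}_p$ is the $L^p$ norm. The Wasserstein distance satisfies
$W_4(A,B)=\norm{q_A-q_B}_{L^4(0,1)}$, and $W_4^4$ is jointly convex. If
$H_A$ lies pointwise between $H_B$ and $H_{B'}$, then $q_A$ lies between
$q_B$ and $q_{B'}$, so that
\begin{equation}\label{eq:sandwich}
 W_4(A,P)\le W_4(B,P)+W_4(B',P)\qquad\text{for every law }P.
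\end{equation}

\section{Main result}

We use the conditions and numerical constants of \citet{BNS}, except that
the minimizer is unknown. All our lower bounds use $\theta^\star=0$.

\begin{assumption}\label{a:f}
The objective $f$ is twice differentiable, $1/2\le f''\le3/2$, the function
$f''$ is $1/2$-Lipschitz, and $\theta^\star\in[-1,1]$.
\end{assumption}

\begin{assumption}\label{a:F}
We have $F(x,Z)=f'(x)+\eta(Z)+g(x,Z)$, where $\eta(Z)$ and $g(x,Z)$ are
centered, $g(\theta^\star,Z)=0$, and
$\norm{g(x,Z)-g(y,Z)}_4\le\frac32|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{a:steps}
The recursion \eqref{eq:sgd} starts at $\theta_0=0$ and uses
$\alpha_k=\frac14(k+1)^{-\gamma}$ for a fixed $\gamma\in(1/2,1)$. An
estimator $\widehat\Sigma_n$ may depend only on $\theta_0,\dots,\theta_n$
and the step sizes.
\end{assumption}

Let $\mathcal P_\kappa$ be the set of centered laws with second moment at
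least $1/\kappa$ and fourth moment at most $\kappa$. For
$P\in\mathcal P_\kappa$ and $r\ge0$, let $\mathcal M(P,r)$ be the set of
models satisfying A\ref{a:f}--A\ref{a:steps} whose noise law is within
$W_4$-distance $r$ of $P$. The two examples of \citet{BNS} belong to
$\mathcal M(P,0)$ with $P$ Rademacher and standard normal, respectively.
Define
\[
 \mathfrak V_n(P,r)=\inf_{\widehat\Sigma_n}\sup_{M\in\mathcal M(P,r)}
 \PE_M\Bigl|\frac{\widehat\Sigma_n}{\Sigma_\infty(M)}-1\Bigr| .
\]
Throughout the paper,
\[
 s=n^{-\gamma/2},\qquad T=ns^2=n^{1-\gamma},\qquad e_n=n^{-1/4}+T^{-1}.
\]
Note that $n^{-1/2}\le s\le n^{-1/4}$. A law $Q$ is \emph{admissible} if it
satisfies the two constraints in \eqref{eq:rho}. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:rho-max}
 \rho_n(P)\le\kappa^{1/4}T^{-1/2}.
\end{equation}
Unless stated otherwise, the positive constants $c,C$ depend only on
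$\gamma$ and $\kappa$, and $n$ exceeds a threshold depending only on these
two parameters. In particular, all noise laws in $\mathcal M(P,s)$ belong
to $\mathcal P_{2\kappa}$.

\subsection{The construction}

Moving weight between the components of a mixture of two close laws is
hard to detect. If the supports have gaps, however, no Lipschitz oracle
produces this change. We get around this by adding a third component, made
of mass in transit, whose law stays fixed.

Given laws $A$ and $B$, let $V$ and $U$ be independent and uniform on
$(0,1)$ and $[-1,2]$. Put $\Lambda(u)=\min\{1,u_+\}$ and
\begin{equation}\label{eq:belt}
 Y^{A,B}(t)=q_A(V)+\{q_B(V)-q_A(V)\}\Lambda(U+t),\qquad |t|\le1.
\end{equation}
The events $U+t\le0$ and $U+t\ge1$ have probabilities $(1-t)/3$ and
$(1+t)/3$. On the remaining event, $U+t$ is uniform on $(0,1)$. Hence, for
a law $D$ that does not depend on $t$,
\begin{equation}\label{eq:belt-law}
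\begin{gathered}
 Y^{A,B}(t)\sim\tfrac13\{(1-t)A+D+(1+t)B\},\\
 \norm{Y^{A,B}(t)-Y^{A,B}(t')}_4\le W_4(A,B)\,|t-t'|.
\end{gathered}
\end{equation}
The next lemma uses one such path at each dyadic distance from the minimizer.

\begin{lemma}\label{lem:oracles}
Let $P$ be a centered, nondegenerate law with a finite fourth moment, let
$K\ge1$, and let $0<\delta\le1$. Suppose that for every $b\in2^{\mathbb Z}$
there are laws $A_b,B_b$ with
\begin{equation}\label{eq:pairs}
 W_4(A_b,P)\le Kb,\qquad W_4(B_b,P)\le Kb,\qquad
 \mean(B_b)-\mean(A_b)=\delta b.
\end{equation}
Put $\mathcal I(x)=\max\{\chi^2(B_b\Vert A_b):|x|/2<b<2|x|\}$ and
$\mathcal I(0)=0$. Then, with $c_K>0$ depending only on $K$,
\begin{equation}\label{eq:two-point}
 \mathfrak V_n(P,0)\ge c_K\,\delta\,
 \exp\Bigl\{-\sum_{k=1}^{n-1}\PE_{M_1}\mathcal I(\theta_k)\Bigr\}.
\end{equation}
Here $M_1\in\mathcal M(P,0)$ is a model with $\theta^\star=0$ whose oracle
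at $x$ contains an independent summand $x\xi/4$, with $\xi\sim N(0,1)$.
\end{lemma}

\begin{proof}
Use the same $(V,U)$ for all $b$, and write $\eta=q_P(V)$ and
$Y_b=Y^{A_b,B_b}$. Then $\norm{Y_b(t)-\eta}_4\le2Kb$, and $Y_b$ is
$2Kb$-Lipschitz as a map into $L^4$. For $x\ne0$, let
$l_b(x)=|\log_2(|x|/b)|$ and
\[
 a_b(x)=\Lambda(2-l_b(x)),\qquad t_b(x)=\frac{x}{2b}\,(1-l_b(x))_+ .
\]
Set $a_b(0)=t_b(0)=0$. Both functions are $C/b$-Lipschitz with a numerical
$C$. Moreover $|t_b|\le1$, and $a_b=1$ wherever $t_b\ne0$. The functions
$(1-l_b)_+$ sum to one, so
\begin{equation}\label{eq:unity}
 \sum_b b\,t_b(x)=x/2 .
\end{equation}

Let $\iota$ take each of the values $0,1,2,3$ with probability $p\le1/4$,
and a dummy value otherwise. Take $V,U,\iota,\xi$ independent, and let $Z$
be this quadruple. For $i\in\{0,1\}$, define
\[
 G_i(x)=\sum_{b:\ \log_2b\,\equiv\,\iota\ (\mathrm{mod}\ 4)}
 a_b(x)\{Y_b(i\,t_b(x))-\eta\},
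\]
where the sum is empty for the dummy value. Since $a_b(x)\ne0$ only for
$b/4<|x|<4b$, this sum has at most one nonzero term. Each term, including
the indicator of its condition on $\iota$, is $CKp^{1/4}$-Lipschitz into
$L^4$. For given $x$ and $y$, at most eight values of $b$ contribute to
$G_i(x)-G_i(y)$. We can therefore choose $p=p(K)$ so that $G_0$ and $G_1$
are $1/2$-Lipschitz into $L^4$. Let $M_i$ have the oracle
\[
 F_i(x,Z)=x+\eta+G_i(x)-\PE G_0(x)+x\xi/4 .
\]
By \eqref{eq:belt-law}, \eqref{eq:pairs} and \eqref{eq:unity},
\[
 \PE F_i(x,Z)=x+i\,p\sum_b\frac{t_b(x)}3\,\delta b
 =\Bigl(1+\frac{ip\delta}6\Bigr)x .
\]
Thus both objectives are quadratic and satisfy A\ref{a:f}. The
state-dependent noise $G_i(x)-\PE G_i(x)+x\xi/4$ vanishes at zero and has
Lipschitz constant at most $1+3^{1/4}/4<3/2$. Hence
$M_0,M_1\in\mathcal M(P,0)$.

Fix $x$ and condition on $\iota$. The variables $\eta+G_1(x)$ and
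$\eta+G_0(x)$ coincide unless the sum contains a scale $b$ with
$t=t_b(x)\ne0$. In that case $|x|/2<b<2|x|$, and they equal $Y_b(t)$ and
$Y_b(0)$. By \eqref{eq:belt-law}, their laws differ by $t(B_b-A_b)/3$, and
the second law dominates $A_b/3$. Their $\chi^2$ divergence is therefore at
most $\chi^2(B_b\Vert A_b)$. Averaging over $\iota$, translating, and adding
$x\xi/4$ do not increase the divergence. Relative entropy is bounded by
$\chi^2$, so the chain rule bounds the relative entropy $\mathrm{KL}$ of the
trajectory law under $M_1$ with respect to that under $M_0$ by the sum in
\eqref{eq:two-point}.

Every test between $M_0$ and $M_1$ errs with probability at least
$e^{-\mathrm{KL}}/4$ under one of them \citep[Theorem~2.2]{Tsy}. Also,
\[
 1-\Sigma_\infty(M_1)/\Sigma_\infty(M_0)=1-(1+p\delta/6)^{-2}\ge p\delta/6.
\]
Consider the test that selects the model whose variance is nearer to
$\widehat\Sigma_n$. When it errs, the relative estimation error is at least
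$p\delta/12$. This proves \eqref{eq:two-point} with $c_K=p/48$.
\end{proof}

One choice satisfies \eqref{eq:pairs} with $K=3$ for every $P$ and $b$. We
call it the \emph{Gaussian pair}:
\begin{equation}\label{eq:gauss-pair}
 A_b=P*N(0,b^2),\quad B_b=P*N(\delta b,b^2),\qquad
 \chi^2(B_b\Vert A_b)\le e^{\delta^2}-1\le2\delta^2 .
\end{equation}
We use it at scales that the trajectory rarely visits.

\subsection{Lower bounds for an arbitrary noise law}

The definition of $\rho_n(P)$ supplies a pair of laws at the single scale
$s$. We now extend it to all scales.

\begin{theorem}\label{thm:lower}
For every $P\in\mathcal P_\kappa$,
\[
 \mathfrak V_n(P,s)\ge c\,\rho_n(P)-Cn^{\gamma-1}.
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho_n(P)$. It suffices to prove $\mathfrak V_n(P,s)\ge c\rho$
when $\rho\ge C_0/T$, for a large constant $C_0$. Replacing $F(x,Z)$ by
$-F(-x,Z)$ reflects both the noise law and the trajectory. We may thus
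assume that some admissible $Q=(1+u)P$ has $\mean(Q)\ge\rho s/2$.

Put $\tau=s/\sqrt\rho$. Then $\tau\le C_0^{-1/2}n^{1/2-\gamma}\le1/2$.
Lemma~\ref{lem:trunc} gives a law $\widetilde Q=(1+\tilde u)P$ with
$|\tilde u|\le\tau$ and $\chi^2(\widetilde Q\Vert P)\le1/n$, whose
distribution function lies between $H_P$ and $H_Q$. By \eqref{eq:sandwich},
$\widetilde Q$ is admissible. The same lemma gives
\[
 \mean(Q)-\mean(\widetilde Q)\le Cn^{-3/4}\tau^{-1/2}
 =C\rho s\,(\rho T)^{-3/4}\le\rho s/4
\]
for large $C_0$. Hence $\delta=\mean(\widetilde Q)/(3s)$ lies in
$[\rho/12,\rho/3]$.

Let $P'$ be the law of $Y^{P,\widetilde Q}(0)$, and put
$P'_t=P'+\frac t3(\widetilde Q-P)$ for $0\le t\le1/(2\tau)$. Since
$P'\ge P/3$, these are probability laws, and
\[
 P'_t\ge P/6,\qquad \mean(P'_t)-\mean(P')=\delta ts,\qquad
 \chi^2(P'_t\Vert P')\le t^2/n .
\]
We claim that $W_4(P'_t,P')\le3ts$. For $t\le1$ this follows from
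\eqref{eq:belt-law}. For $0\le v\le1/2$, the law $P'_{t+v}$ is obtained
from $P'_t$ by replacing its part $vP/3$ by $v\widetilde Q/3$, so
$W_4(P'_{t+v},P'_t)\le s$. Any $t\ge1$ in our range is reached in
$\lceil2t\rceil\le3t$ such steps, which proves the claim.

For $b\le\sqrt\rho/2=s/(2\tau)$, take $A_b=P'$ and $B_b=P'_{b/s}$. Their
divergence is at most $b^2/T$. For larger $b$, take the Gaussian pair around
$P'$, whose divergence is at most $2\rho^2\le32b^4$. After translating all
these laws by $-\mean(P')$, we can apply Lemma~\ref{lem:oracles} to the
centered version $P''$ of $P'$, with $K=3$ and
\[
 \mathcal I(x)\le C(x^2/T+x^4).
\]
By \eqref{eq:belt}, $W_4(P',P)\le\norm{\Lambda(U)}_4\,s=(2/5)^{1/4}s$ and
$0\le\mean(P')\le\rho s/2$. In view of \eqref{eq:rho-max}, this gives
$W_4(P'',P)\le s$, so $\mathcal M(P'',0)\subset\mathcal M(P,s)$. Finally,
Lemma~\ref{lem:moments} yields
\[
 \sum_{k<n}\PE_{M_1}\mathcal I(\theta_k)
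 \le\frac CT\sum_{k<n}\alpha_k+C\sum_k\alpha_k^2\le C,
\]
and \eqref{eq:two-point} gives the result.
\end{proof}

\subsection{A matching estimator}\label{sec:estimator}

The iterates determine the gradients $Y_k=(\theta_{k-1}-\theta_k)/\alpha_k$.
We estimate $h$ by regressing $Y_k-\pi(Y_k)$ on $\theta_{k-1}$, for a
quantizer $\pi$ learned from the data. A good quantizer removes most of the
noise. It also reacts little to perturbations of size $s$, so that it does
not remove the signal. The criterion below balances these two requirements.

Let $\Gamma=s\mathbb Z$, let $[y]$ be a nearest point of $\Gamma$ to $y$,
and let $R$ be the least multiple of $s$ with $R\ge n^{1/8}$. Let $\Pi$ be
the set of nondecreasing maps $\pi:\Gamma\to[-R,R]$ that are constant on
$\Gamma\cap[R,\infty)$ and on $\Gamma\cap(-\infty,-R]$. For $\pi\in\Pi$,
$\lambda\ge\lambda_0:=e_n/s^3$, and a law $\mu$ on $\Gamma$, define
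\begin{align*}
 \beta_{\pi,\lambda}(x)&=\max_{y\in\Gamma}
 \{|\pi(y)-\pi(x)|-\lambda(y-x)^4\}\ \ge0,\\
 J_\mu(\pi,\lambda)&=\lambda s^4+\int\beta_{\pi,\lambda}\,\mathrm d\mu
 +n^{-1/2}\norm{\id-\pi}_{L^2(\mu)}\ \ge se_n .
\end{align*}

Put $m=\lfloor n/4\rfloor$, $I_1=\{m+1,\dots,2m\}$ and
$I_2=\{3m+1,\dots,4m\}$. Let $\hat\mu$ be the empirical law of
$([Y_k])_{k\in I_1}$. Let $(\hat\pi,\hat\lambda)$ be a measurably chosen
minimizer of $J_{\hat\mu}$ over $\Pi\times[\lambda_0,\infty)$, which is a
finite-dimensional convex problem. Let $\tilde\theta$ be the average of
$\theta_{k-1}$ over $I_1$, let
$\sigma_k=\operatorname{sgn}(\theta_{k-1}-\tilde\theta)$, and let
$\bar\sigma$ be the average of $\sigma_k$ over $I_2$. Define $\hat h$ as
the projection onto $[1/2,3/2]$ of
\begin{equation}\label{eq:hhat}
 \frac{\sum_{k\in I_2}(\sigma_k-\bar\sigma)\{Y_k-\hat\pi([Y_k])\}}
      {\sum_{k\in I_2}(\sigma_k-\bar\sigma)\theta_{k-1}},
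\end{equation}
with $\hat h=1$ if the denominator vanishes. Our estimator is
$\widehat\Sigma_n=\hat h^{-2}m^{-1}\sum_{k\in I_2}Y_k^2$.

\begin{theorem}\label{thm:upper}
For every $P\in\mathcal P_\kappa$ and $M\in\mathcal M(P,s)$, this estimator
satisfies
\[
 \PE_M\Bigl|\frac{\widehat\Sigma_n}{\Sigma_\infty(M)}-1\Bigr|
 \le C\{\rho_n(P)+n^{\gamma-1}+n^{-1/4}\}.
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho_n(P)$, $x_k=\theta_k-\theta^\star$ and
$\filtr_k=\sigma(Z_1,\dots,Z_k)$. Let $p_k$ be the conditional law of
$[Y_k]$ given $\filtr_{k-1}$. By A\ref{a:f} and A\ref{a:F},
\begin{equation}\label{eq:pk}
 W_4(p_k,P)\le2s+3|x_{k-1}| .
\end{equation}

\emph{The empirical criterion.}
By \eqref{eq:pk}, Lemma~\ref{lem:moments} and convexity, the deterministic
law $\PE\hat\mu$ is within $W_4$-distance $Cs$ of $P$. Take $(\pi,\lambda)$
from Lemma~\ref{lem:dual}. Minimality, Jensen's inequality and
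Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:emp}
 \PE J_{\hat\mu}(\hat\pi,\hat\lambda)\le J_{\PE\hat\mu}(\pi,8\lambda)
 \le Cs(\rho+e_n).
\end{equation}

\emph{From empirical to conditional laws.}
Put $\bar\mu=m^{-1}\sum_{k\in I_1}p_k$ and
$\bar J=J_{\bar\mu}(\hat\pi,\hat\lambda)$. For $x\in\Gamma$, let
$D_x=m\{\bar\mu(x)/2-\hat\mu(x)\}$. Since
$\PE[e^{-\ind\{[Y_k]=x\}}\mid\filtr_{k-1}]\le e^{-p_k(x)/2}$, we have
$\PE e^{D_x}\le1$. Consequently,
\begin{equation}\label{eq:cells}
 \bar\mu(x)\le2\hat\mu(x)+\frac{2D_x^+}m,\qquad \PE D_x^+\le1,\qquad
 \PE\max_{|x|\le2R}D_x^+\le C\log n .
\end{equation}
Let $L=\lfloor(2R/(se_n))^{1/4}\rfloor$, so that $Ls\le R$. Points with
$|y-x|>Ls$ do not contribute to the maximum defining
$\beta_{\hat\pi,\hat\lambda}(x)$. Hence
$\beta_{\hat\pi,\hat\lambda}(x)\le\hat\pi(x+Ls)-\hat\pi(x-Ls)$. This bound
vanishes for $|x|>2R$, and its sum over $\Gamma$ is at most $4LR$. Also,
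$|x-\hat\pi(x)|\le2\max\{R,|x|\}$. We apply \eqref{eq:cells} to the integral
of $\beta_{\hat\pi,\hat\lambda}$ and to the part $|x|\le R$ of the squared
$L^2$ norm. On $|x|>R$ we use $\PE\int x^4\,\mathrm d\bar\mu\le C$. This gives
\[
 \PE\bar J\le2\,\PE J_{\hat\mu}(\hat\pi,\hat\lambda)
 +C\Bigl\{\frac{LR\log n}n+\frac1{\sqrt n}\sqrt{\frac{R^3}{sn}}
 +\frac1{R\sqrt n}\Bigr\}.
\]
After division by $s=(T/n)^{1/2}$, the three terms in braces are at most
constant multiples of
\[
 T^{-5/8}n^{-5/32}\log n,\qquad T^{-3/4}n^{-1/16},\qquad T^{-1/2}n^{-1/8}.
\]
Each is at most $CT^{-a}(n^{-1/4})^{1-a}\le Ce_n$, with $a=5/8$, $3/4$ and
$1/2$, respectively. By \eqref{eq:emp},
\begin{equation}\label{eq:Jbar}
 \PE\bar J\le Cs(\rho+e_n).
\end{equation}

\emph{The numerator.}
Let $\mathcal E\in\filtr_{2m}$ be the event that $|x_{2m}|\le1$ and
$m^{-1}\sum_{k\in I_1}|x_{k-1}|\le C_1s$. For large $C_1$,
Lemma~\ref{lem:moments} and Chebyshev's inequality give
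$\PP(\mathcal E^c)\le Cs^4+C/T\le Ce_n$. On $\mathcal E$, at least half of
the indices $k\in I_1$ satisfy $|x_{k-1}|\le2C_1s$. Let $\mu_*$ be the
average of $p_k$ over these indices. Then $\mu_*\le2\bar\mu$, so
$J_{\mu_*}(\hat\pi,\hat\lambda)\le2\bar J$. For $k\in I_2$, \eqref{eq:pk}
gives $W_4(p_k,\mu_*)\le K_ks$ with $K_k=C(1+|x_{k-1}|/s)$. By
\eqref{eq:restart}, $\PE[K_k^4\mid\filtr_{2m}]\le C$ on $\mathcal E$.

On $\mathcal E$, Lemma~\ref{lem:stable} now yields, for $k\in I_2$,
\begin{gather*}
 Y_k-\hat\pi([Y_k])=hx_{k-1}-\int\hat\pi\,\mathrm d\mu_*+r_k+\zeta_k,\\
 |r_k|\le\tfrac14x_{k-1}^2+2K_k^4\bar J,\qquad
 \PE[\zeta_k\mid\filtr_{k-1}]=0,\qquad
 \PE[\zeta_k^2\mid\filtr_{k-1}]\le CnK_k^4\bar J^2 .
\end{gather*}
In the last bound we also used $|Y_k-[Y_k]|\le s\le\sqrt n\bar J$. Denote
the numerator and denominator in \eqref{eq:hhat} by $\mathsf N$ and
$\mathsf D$. The weights $\sigma_k-\bar\sigma$ sum to zero, so
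\[
 |\mathsf N-h\mathsf D|\le2\sum_{k\in I_2}|r_k|
 +\Bigl|\sum_{k\in I_2}\sigma_k\zeta_k\Bigr|
 +\Bigl|\sum_{k\in I_2}\zeta_k\Bigr| .
\]
The signs $\sigma_k$ are predictable, $\bar J$ is $\filtr_{2m}$-measurable,
and $s^2\le\bar J$. Orthogonality of martingale differences therefore gives
\begin{equation}\label{eq:num}
 \PE\bigl[|\mathsf N-h\mathsf D|\bigm|\filtr_{2m}\bigr]\le Cn\bar J
 \qquad\text{on }\mathcal E .
\end{equation}

\emph{The denominator.}
Let $\tilde x$ and $\bar x$ be the averages of $x_{k-1}$ over $I_1$ and
$I_2$. Then
\[
 \mathsf D=\sum_{k\in I_2}\sigma_k(x_{k-1}-\bar x)
 \ge\sum_{k\in I_2}|x_{k-1}|-m(2|\tilde x|+|\bar x|).
\]
By Lemma~\ref{lem:moments}, the last sum has mean at least $cns$ and
variance at most $Cn$, and $\PE\tilde x^2+\PE\bar x^2\le C/n$. Hence
$\PP(\mathsf D<cns/2)\le C/T$. Since $|\hat h-h|\le1$, the bounds
\eqref{eq:Jbar} and \eqref{eq:num} give $\PE|\hat h-h|\le C(\rho+e_n)$.

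Finally, $\norm{Y_k-\eta(Z_k)}_2\le Cs$ on $I_2$. Thus
$m^{-1}\sum_{k\in I_2}Y_k^2$ estimates $\PE\eta^2$ with mean error at most
$C(s+n^{-1/2})\le Ce_n$. As $h,\hat h\in[1/2,3/2]$, the theorem follows.
\end{proof}

\section{Sharp bounds on inference complexity}

Let $\Delta_{n,M}=\dk(\sqrt n(\bar\theta_n-\theta^\star),N(0,\Sigma_\infty(M)))$.
On our classes, the joint risk of \citet{BNS} is
\[
 \mathfrak R_n(P,r)=\inf_{\widehat\Sigma_n}\sup_{M\in\mathcal M(P,r)}
 \max\Bigl\{\Delta_{n,M},\
 \PE_M\Bigl|\frac{\widehat\Sigma_n}{\Sigma_\infty(M)}-1\Bigr|\Bigr\}.
\]

\subsection{Joint accuracy near a given noise law}

The remainders in Theorems~\ref{thm:lower} and~\ref{thm:upper} are of no
larger order than the Gaussian approximation error. The joint risk is
therefore determined for every noise law.

\begin{theorem}\label{thm:joint}
Uniformly over $P\in\mathcal P_\kappa$,
\[
 \mathfrak R_n(P,s)\asymp n^{1/2-\gamma}+n^{\gamma-1}+\rho_n(P),
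\]
and the estimator of Section~\ref{sec:estimator} attains this order. Moreover,
\begin{equation}\label{eq:fixed-general}
 c\{n^{1/2-\gamma}+n^{\gamma-1}+\mathfrak V_n(P,0)\}\le\mathfrak R_n(P,0)
 \le C\{n^{1/2-\gamma}+n^{\gamma-1}+\rho_n(P)\}.
\end{equation}
\end{theorem}

\begin{proof}
The risk $\mathfrak R_n(P,r)$ is the larger of $\mathfrak V_n(P,r)$ and
$\sup_M\Delta_{n,M}$. For $r\in\{0,s\}$, Lemma~\ref{lem:gauss} shows that
the supremum has order $n^{1/2-\gamma}+n^{\gamma-1}$. These two terms have
geometric mean $n^{-1/4}$, so their sum is at least $ce_n$. It remains to
apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\subsection{Fixed noise laws and sample size}

We now let the class be independent of $n$, and put
\[
 \mathfrak N_\gamma(P,\varepsilon)=\inf\Bigl\{N:\ \sup_{n\ge N}
 \mathfrak R_n(P,0)\le\varepsilon\Bigr\}.
\]
In this subsection, constants and thresholds may also depend on $P$. By
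\eqref{eq:rho-max} and \eqref{eq:fixed-general}, every $P$ satisfies
$\mathfrak N_\gamma(P,\varepsilon)\gtrsim\varepsilon^{-4}$ for all $\gamma$,
and $\mathfrak N_{2/3}(P,\varepsilon)\lesssim\varepsilon^{-6}$. The
following examples fill this range. In them, $S$ is a Rademacher variable
independent of everything else.

\paragraph{A dense atomic law.}
Let $\PP(J=j)=1/(j(j+1))$ for $j\ge1$. Given $J$, let $I$ be uniform on
$\{0,\dots,2^J-1\}$. Let $P_0$ be the law of $S(1+2^{-J}I)$.

\paragraph{Separated laws.}
We call $P$ \emph{separated} if there is a constant $C$ such that, for every
$\ell\in(0,1]$, its support splits into sets of diameter at most
$C\sqrt\ell$ at mutual distance at least $\ell$. Finitely supported laws are
separated. So is the centered uniform law on the Smith--Volterra--Cantor
set, which has a density bounded by two. Indeed, stage $j$ of that set
consists of intervals of length at most $2^{-j}$ with gaps at least $4^{-j}$.

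\paragraph{Intermediate laws.}
For $0<d\le6/7$ and $j\ge1$, put
\[
 y_j=64^{-j},\qquad N_j=\lceil2^{(13/d-6)j}\rceil,\qquad \ell_j=y_j/N_j .
\]
Let $\PP(J=j)=2^{-j}$. Given $J$, let $I$ be uniform on $\{0,\dots,N_J-1\}$.
Let $P_d$ be the law of $S(1+y_J+\ell_JI)$. It consists of finer and finer
lattice blocks that accumulate at $\pm1$.

\begin{theorem}\label{thm:fixed}
Fix $\gamma\in(1/2,1)$ and $P\in\mathcal P_\kappa$.
\begin{enumerate}
\item[(a)] If $P$ dominates a positive multiple of Lebesgue measure on some
nonempty open interval, or if $P=P_0$, then
\[
 \mathfrak R_n(P,0)\asymp n^{1/2-\gamma}+n^{-(1-\gamma)/2}.
\]
The best choice is $\gamma=2/3$, with
$\mathfrak N_\gamma(P,\varepsilon)\asymp\varepsilon^{-6}$.

\item[(b)] If $P$ is separated, then
\[
 \mathfrak R_n(P,0)\asymp n^{1/2-\gamma}+n^{\gamma-1}.
\]
The best choice is $\gamma=3/4$, with
$\mathfrak N_\gamma(P,\varepsilon)\asymp\varepsilon^{-4}$.

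\item[(c)] If $P=P_d$ with $0<d\le6/7$, then
\[
 \mathfrak R_n(P,0)\asymp n^{1/2-\gamma}+n^{\gamma-1}
 +n^{-3(2-2\gamma+d\gamma)/(12+2d)} .
\]
The best choice is $\gamma=(12+d)/(18-d)$, with
\[
 \mathfrak N_\gamma(P,\varepsilon)\asymp\varepsilon^{-(36-2d)/(6+3d)} .
\]
The exponent $(36-2d)/(6+3d)$ takes every value in $[4,6)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two elementary bounds. First, suppose that $H_P-t\le H_Q\le H_P$.
Then $q_P\le q_Q$. For $q_P(v)\le z<q_Q(v)$ we have
$H_Q(z)<v\le H_P(z)<v+t$. Hence each interval $(q_P(v),q_Q(v))$ lies in
$\{H_Q\ne H_P\}$ and has $P$-mass at most $t$. If these intervals have
length at most $\ell$, then
\begin{equation}\label{eq:monotone}
 W_4(Q,P)^4\le\ell^3\,\mean(Q).
\end{equation}
Second, suppose that $|\pi(x)-\pi(y)|\le\lambda(x-y)^4$ on a set of full
$P$-measure. Split $\mean(Q)=\int y\,\mathrm d(Q-P)$ according to
$\id=(\id-\pi)+\pi$, and use one constraint in \eqref{eq:rho} for each part.
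This gives
\begin{equation}\label{eq:weak-dual}
 s\rho_n(P)\le n^{-1/2}\norm{\id-\pi}_{L^2(P)}+\lambda s^4 .
\end{equation}

\emph{Part (a).}
By \eqref{eq:rho-max} and \eqref{eq:fixed-general}, it suffices to prove
$\mathfrak V_n(P,0)\ge c\delta$ with $\delta=T^{-1/2}$. There is a bounded
open interval $O$ such that $P(O')\ge c|O'|^{1+\omega}$ for all subintervals
$O'$. In the first case we take $\omega=0$. For $P_0$ we take $O=(1,2)$,
where $P_0(O')\ge c|O'|/\log^2(2/|O'|)$, so any fixed $\omega>0$ is allowed.

Split $O$ into its left and right halves $O_-$ and $O_+$. For $b\le1$, take
$A_b=P$ and
\[
 B_b=P+t\{P(\cdot\mid O_+)-P(\cdot\mid O_-)\},
\]
where $t\asymp\delta b$ is chosen so that $\mean(B_b)=\delta b$. This is a
probability law for large $n$, and $\chi^2(B_b\Vert P)\le C\delta^2b^2$.
By \eqref{eq:monotone} with $\ell=Ct^{1/(1+\omega)}$,
\[
 W_4(B_b,P)^4\le C(\delta b)^{4-3\omega}.
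\]
If $\omega=0$, this is at most $Cb^4$ for all $b\le1$. Using the Gaussian
pair for $b>1$, we obtain $\mathcal I(x)\le Cx^2/T$. By
Lemma~\ref{lem:moments}, the sum in \eqref{eq:two-point} is then bounded.

For $P_0$, choose $\omega>0$ so small that $\delta^{4-3\omega}\le n^{-9\omega}$.
Then $W_4(B_b,P)\le Cb$ for $n^{-3}\le b\le1$. We use the Gaussian pair at
all other scales. This adds $2\cdot\ind\{|x|\le2n^{-3}\}$ to the bound on
$\mathcal I(x)$, and Lemma~\ref{lem:small-ball} shows that the sum in
\eqref{eq:two-point} remains bounded.

\emph{Part (b).}
Take $\ell=sn^{1/8}\le1$, and let $\pi$ map each set of the corresponding
partition to one of its points. Then $|\id-\pi|\le C\sqrt\ell$ on the
support, and \eqref{eq:weak-dual} applies with $\lambda=C\sqrt\ell/\ell^4$.
Therefore
\[
 \rho_n(P)\le C\sqrt{\ell/T}=C(n^{-1/4})^{3/4}\,T^{-1/4}\le Ce_n ,
\]
and the claim follows from \eqref{eq:fixed-general}.

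\emph{Part (c), upper bound.}
The positive block $j$ has mass $m_j=2^{-j-1}$, has mesh $\ell_j$, and lies
in $[1+y_j,1+2y_j)$. The meshes decrease, and
\begin{equation}\label{eq:blocks}
 \ell_j\asymp2^{-13j/d},\qquad m_j\asymp\ell_j^{d/13},\qquad
 m_jy_j^2\asymp\ell_j^d .
\end{equation}
Let $\pi$ send the blocks of index at least $j$ to their accumulation points
$\pm1$, and fix the other atoms. Then
$\norm{\id-\pi}_{L^2(P)}\le C\ell_j^{d/2}$. If two atoms $x,y$ have
different images, then $|x-y|\ge\ell_j$ and $|\pi(x)-\pi(y)|\le2|x-y|$. Thus
\eqref{eq:weak-dual} applies with $\lambda=2\ell_j^{-3}$. Since
$s^4\sqrt n\to0$, we can choose $j$ with
$\ell_j\asymp(s^4\sqrt n)^{2/(6+d)}$. This gives $\rho_n(P)\le C\delta$, where
\[
 \delta=(ns^{2-d})^{-3/(6+d)}=n^{-3(2-2\gamma+d\gamma)/(12+2d)} .
\]

\emph{Part (c), lower bound.}
We have $\delta=(s^4\sqrt n)^{d/(6+d)}T^{-1/2}\le T^{-1/2}$. Since
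$ns^{2-d}\ge n^{d/2}$, we also have $\delta^{4/3}\le n^{-2d/7}$. For
$n^{-3}\le b\le1$, let $j$ be the least index with $\delta^{1/3}\ell_j\le b$.
Take $A_b=P$. Define $B_b$ by multiplying the mass of atom $i$ in the
positive block $j$ by
\[
 1+t\Bigl(\frac{2i}{N_j-1}-1\Bigr),\qquad
 t=\frac{6\delta b}{m_j\ell_j(N_j+1)} .
\]
This preserves the total mass and gives $\mean(B_b)=\delta b$.

We check that $tN_j<1$ for large $n$, uniformly in $b$. If $j=1$, then
$tN_j\le C\delta$. If $j\ge2$, minimality gives
$\ell_j\asymp b\delta^{-1/3}\ge n^{-3}$, and \eqref{eq:blocks} yields
\[
 tN_j\le C\delta^{4/3}/m_j\le Cn^{-2d/7+3d/13}\longrightarrow0 .
\]
Hence $B_b$ is a probability law with $H_P-tm_j\le H_{B_b}\le H_P$, and
$tm_j$ is smaller than the mass of one atom of the block. So
\eqref{eq:monotone} applies with $\ell=\ell_j$, and
$W_4(B_b,P)^4\le\ell_j^3\delta b\le b^4$. Moreover,
\[
 \chi^2(B_b\Vert P)\le m_jt^2\le\frac{36\delta^2b^2}{m_jy_j^2}
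 \le C\{\delta^2b^2+\delta^{2+d/3}b^{2-d}\}.
\]
With the Gaussian pair at the remaining scales,
\[
 \mathcal I(x)\le C\bigl(\delta^2x^2+\delta^{2+d/3}|x|^{2-d}
 +\ind\{|x|\le2n^{-3}\}\bigr).
\]
By Lemmas~\ref{lem:moments} and~\ref{lem:small-ball}, the sum in
\eqref{eq:two-point} is at most $C(\delta^2T+\delta^{2+d/3}ns^{2-d}+1)\le3C$.
Thus $\mathfrak V_n(P,0)\ge c\delta$, and \eqref{eq:fixed-general} gives the
stated rate.

\emph{Choice of $\gamma$.}
A risk of order $n^{-a}$ corresponds to
$\mathfrak N_\gamma\asymp\varepsilon^{-1/a}$. In each part, $a$ is the
minimum of $\gamma-1/2$ and of exponents that decrease in $\gamma$. The
crossing is at $2/3$ in (a) and at $3/4$ in (b). In (c), the equation
$\gamma-1/2=3(2-2\gamma+d\gamma)/(12+2d)$ has the solution
$\gamma=(12+d)/(18-d)$. This is at most $3/4$, so the term $n^{\gamma-1}$
does not dominate there, and $a=(6+3d)/(36-2d)$.
\end{proof}

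\appendix

\section{Truncation and duality}

\subsection{Truncating a likelihood ratio}

For a law $\mu$ and a $\mu$-centered function $u$, put
$\phi_u(z)=\int_{(z,\infty)}u\,\mathrm d\mu$. The measure $(1+u)\mu$ has
distribution function $H_\mu-\phi_u$, and
$\int yu(y)\,\mu(\mathrm dy)=\int\phi_u(z)\,\mathrm dz$. The following lemma
makes $u$ bounded without increasing the mass that crosses any point.

\begin{lemma}\label{lem:trunc}
Let $\int y^4\,\mathrm d\mu\le C$, $\int u\,\mathrm d\mu=0$,
$\int u^2\,\mathrm d\mu\le1/n$, and $\tau>0$. There is a $\mu$-centered
$\tilde u$ with $|\tilde u|\le\tau$, $\int\tilde u^2\,\mathrm d\mu\le1/n$,
\[
 0\le\phi_{\tilde u}\le(\phi_u)_+,\qquad\text{and}\qquad
 \int y\tilde u\,\mathrm d\mu\ge\int yu\,\mathrm d\mu-Cn^{-3/4}\tau^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(v)=\int_v^1u(q_\mu(w))\,\mathrm dw$. Then $\phi_u=\Phi\circ H_\mu$,
$\Phi(0)=\Phi(1)=0$, and $\int_0^1(\Phi')^2\le1/n$. Define
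\[
 \Phi_1(v)=\int_0^v\Phi'(w)\ind\{|\Phi'(w)|\le\tau\}\,\mathrm dw,\qquad
 \Psi=\Bigl(\Phi_1-\frac1{n\tau}\Bigr)_+ .
\]
We have $|\Phi-\Phi_1|\le\tau^{-1}\int_0^1(\Phi')^2\le1/(n\tau)$. Hence
\[
 0\le\Psi\le\Phi_+,\qquad \Phi-\Psi\le\min\{|\Phi|,2/(n\tau)\},\qquad
 |\Psi'|\le\min\{\tau,|\Phi'|\}\ \text{ a.e.}
\]
In particular $\Psi(0)=\Psi(1)=0$. For $V$ uniform on $(0,1)$, let
$\tilde u(y)=-\PE[\Psi'(V)\mid q_\mu(V)=y]$. Then
$\phi_{\tilde u}=\Psi\circ H_\mu$, and all claims except the last one follow.

By the Cauchy--Schwarz inequality, $\Phi(v)^2\le\min\{v,1-v\}/n$. The fourth
moment bound then gives $|\phi_u(z)|\le Cn^{-1/2}z^{-2}$. Therefore
\[
 \int(\phi_u-\phi_{\tilde u})\,\mathrm dz
 \le\int\min\Bigl\{\frac C{\sqrt n\,z^2},\frac2{n\tau}\Bigr\}\mathrm dz
 \le Cn^{-3/4}\tau^{-1/2}. \qedhere
\]
\end{proof}

\subsection{Existence and stability of a quantizer}

We next show that a small value of $\rho_n(P)$ always comes with a good
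quantizer.

\begin{lemma}\label{lem:dual}
For every $P\in\mathcal P_\kappa$, there are a law $\mu$ on $\Gamma$ with
$W_4(\mu,P)\le s$, a map $\pi\in\Pi$, and $\lambda\ge\lambda_0$ such that
$J_\mu(\pi,\lambda)\le Cs\{\rho_n(P)+e_n\}$.
\end{lemma}

\begin{proof}
Let $\eta\sim P$, let $\Gamma'=\Gamma\cap[-R',R']$, and let
$\langle y\rangle$ be a nearest point of $\Gamma'$ to $y$. Choose $R'\ge R$
so large that $\norm{\eta-\langle\eta\rangle}_4\le s$, and let $\mu$ be the
law of $\langle\eta\rangle$. Let $\mathcal N$ be the set of laws $\nu$ of
pairs $(x,y)\in\Gamma'\times\Gamma'$ with first marginal $\mu$ and
$\int(y-x)^4\,\mathrm d\nu\le s^4$. Consider
\begin{equation}\label{eq:primal}
 \mathcal V=\inf_\pi\Bigl\{\max_{\nu\in\mathcal N}
 \int|\pi(y)-\pi(x)|\,\mathrm d\nu+n^{-1/2}\norm{\id-\pi}_{L^2(\mu)}\Bigr\},
\end{equation}
where $\pi$ ranges over the cone of nondecreasing functions on $\Gamma'$.

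Let $\mu_+$ and $\mu_-$ be the laws of $x\vee y$ and $x\wedge y$ under
$\nu$. Both are within $W_4$-distance $s$ of $\mu$, and the integral in
\eqref{eq:primal} equals $\int\pi\,\mathrm d(\mu_+-\mu_-)$. The last term in
\eqref{eq:primal} is the maximum of $\int(\id-\pi)u\,\mathrm d\mu$ over
$\norm u_{L^2(\mu)}\le n^{-1/2}$. The resulting expression is affine in
$\pi$ and linear in $(\nu,u)$, and the latter pair ranges over a compact
convex set in finite dimension. By the minimax theorem, we may exchange the
infimum and the maximum. A linear form on a cone has infimum $0$ or
$-\infty$. So there is a pair $(\nu,u)$ with
\[
 \mathcal V=\int xu\,\mathrm d\mu,\qquad
 \int\pi u\,\mathrm d\mu\le\int\pi\,\mathrm d(\mu_+-\mu_-)
 \quad\text{for all nondecreasing }\pi .
\]
Constant functions $\pi$ show that $u$ is centered. Indicators of half-lines
show that $\phi_u\le H_{\mu_-}-H_{\mu_+}$, where the right-hand side is
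nonnegative.

Take $\tilde u$ from Lemma~\ref{lem:trunc} with $\tau=1$, and let
$\tilde\mu=(1+\tilde u)\mu$. Since $0\le\phi_{\tilde u}\le H_{\mu_-}-H_{\mu_+}$,
the distribution function of $(\tilde\mu+\mu_-)/2$ lies between those of
$(\mu+\mu_+)/2$ and $(\mu+\mu_-)/2$. By \eqref{eq:sandwich}, this law is
within distance $2s$ of $\mu$. Replacing $\mu_-$ by $\mu$ costs at most $s$,
so $W_4((\tilde\mu+\mu)/2,\mu)\le3s$.

Now let $Q(\mathrm dy)=\{1+\tilde u(\langle y\rangle)/2\}P(\mathrm dy)$. Its
image under $\langle\cdot\rangle$ is $(\tilde\mu+\mu)/2$, and $Q\le\frac32P$.
Hence $W_4(Q,P)\le2s+3s+s=6s$. Also $\chi^2(Q\Vert P)\le1/n$. The mixture
$(1-6^{-4})P+6^{-4}Q$ is therefore admissible, and
\[
 6^4s\rho_n(P)\ge\mean(Q)
 \ge\frac12\Bigl(\int x\tilde u\,\mathrm d\mu-\frac s{\sqrt n}\Bigr)
 \ge\frac{\mathcal V}2-Cn^{-3/4}.
\]
Since $n^{-3/4}\le se_n$, we conclude that $\mathcal V\le Cs\{\rho_n(P)+e_n\}$.

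Let $\pi'$ attain \eqref{eq:primal} to within $se_n$. By linear programming
duality, there is $\lambda'\ge0$ such that the maximum over $\mathcal N$ at
$\pi'$ equals $\lambda's^4+\int\beta'\,\mathrm d\mu$, where
$\beta'(x)=\max_{y\in\Gamma'}\{|\pi'(y)-\pi'(x)|-\lambda'(y-x)^4\}$. Let
$\mathrm{cl}$ be the projection onto $[-R,R]$, and set
$\pi=\mathrm{cl}\circ\pi'\circ\mathrm{cl}\in\Pi$ and
$\lambda=\lambda'+\lambda_0$. For $x\in\Gamma'$ and $y\in\Gamma$,
monotonicity gives $|\pi(y)-\pi(x)|\le|\pi'(\langle y\rangle)-\pi'(x)|$, and
we have $|\langle y\rangle-x|\le|y-x|$. Thus $\beta_{\pi,\lambda}\le\beta'$
on $\Gamma'$. Moreover, $|x-\pi(x)|\le|x-\pi'(x)|+2|x|\ind\{|x|>R\}$ on
$\Gamma'$. It follows that
\[
 J_\mu(\pi,\lambda)\le\mathcal V+2se_n+\frac C{R\sqrt n}.
\]
The last term is at most $CsT^{-1/2}n^{-1/8}\le Cse_n$.
\end{proof}

A good quantizer for one law remains good for all laws within distance of
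order $s$.

\begin{lemma}\label{lem:stable}
Let $\pi\in\Pi$, $\lambda\ge\lambda_0$ and $K\ge1$. Let $\mu,\mu'$ be laws on
$\Gamma$ with $W_4(\mu,\mu')\le Ks$, and write $J=J_\mu(\pi,\lambda)$. Then
\[
 \Bigl|\int\pi\,\mathrm d(\mu'-\mu)\Bigr|\le K^4J,\qquad
 \norm{\id-\pi}_{L^2(\mu')}\le CK^2\sqrt n\,J,\qquad
 J_{\mu'}(\pi,8\lambda)\le CK^4J .
\]
\end{lemma}

\begin{proof}
Let $(X,X')$ be an optimal coupling of $\mu$ and $\mu'$. By definition,
\[
 |\pi(X')-\pi(X)|\le\beta_{\pi,\lambda}(X)+\lambda(X'-X)^4 .
\]
Hence $\PE|\pi(X')-\pi(X)|\le K^4J$, which gives the first bound. Since
$|\pi|\le R$,
\[
 \norm{X'-\pi(X')}_2\le\sqrt n\,J+Ks+(2RK^4J)^{1/2}.
\]
From $J\ge se_n\ge n^{-3/4}$ we get $s\le\sqrt nJ$ and $R\le nJ$, which gives
the second bound. Finally, the triangle inequality through $\pi(X)$ and
$(y-X)^4\le8(y-X')^4+8(X'-X)^4$ imply
\[
 \beta_{\pi,8\lambda}(X')\le2\beta_{\pi,\lambda}(X)+9\lambda(X'-X)^4 .
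\]
Taking expectations and using the second bound proves the third.
\end{proof}

\section{Technical bounds}

In this appendix, the model satisfies A\ref{a:f}--A\ref{a:steps} and its
noise law belongs to $\mathcal P_{2\kappa}$. Write
$x_k=\theta_k-\theta^\star$ and $S_{i,k}=\sum_{l=i+1}^k\alpha_l$. For every
$a>0$, Lemma~B.1 of \citet{BNS} gives
\begin{equation}\label{eq:kernel}
 \sum_{i=1}^k\alpha_i^2e^{-aS_{i,k}}\le C_a\alpha_k,\qquad
 \sum_{k\ge i}e^{-aS_{i,k}}\le C_a/\alpha_i .
\end{equation}
The function $r(x)=f'(\theta^\star+x)-hx$ satisfies $|r(x)|\le x^2/4$ and
$|r'(x)|\le|x|/2$.

\subsection{Moments and small-ball probabilities}

Let $x_k^{(i)}$ be the value of $x_k$ when $Z_i$ is replaced by an
independent copy.

\begin{lemma}\label{lem:moments}
For $k\ge i\ge1$,
\begin{gather}
 \PE x_k^4\le C\alpha_k^2,\qquad \PE|x_k|\ge c\sqrt{\alpha_k},\qquad
 |\PE x_k|\le C\alpha_k,\label{eq:moments}\\
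 \PE[x_k^4\mid\filtr_i]\le C(\alpha_k^2+x_i^4e^{-2S_{i,k}}),\label{eq:restart}\\
 \norm{x_k-x_k^{(i)}}_4\le C\alpha_ie^{-S_{i,k}/2}.\label{eq:replace}
\end{gather}
Moreover, $\var\sum_{k\in I}\varphi(x_k)\le Cn$ for every $1$-Lipschitz
$\varphi$ and every $I\subset\{0,\dots,n\}$.
\end{lemma}

\begin{proof}
We use the inequality $\norm{X+Y}_4^2\le\norm X_4^2+3\norm Y_4^2$, valid
when $\PE[Y\mid X]=0$ \citep[Proposition~2.1]{Rio}. The map
$\theta\mapsto\theta-\alpha_kf'(\theta)$ fixes $\theta^\star$, and its
derivative lies in $[1-3\alpha_k/2,1-\alpha_k/2]$. Hence
\[
 \norm{x_k}_4^2\le(1-\alpha_k+C\alpha_k^2)\norm{x_{k-1}}_4^2+C\alpha_k^2 .
\]
Since $\sum_k\alpha_k^2<\infty$, iteration and \eqref{eq:kernel} give the
first bound in \eqref{eq:moments}. Conditionally on $\filtr_i$, they give
\eqref{eq:restart}. For $k>i$, the difference $x_k-x_k^{(i)}$ satisfies the
same inequality without the last term. Its norm at $k=i$ is at most
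$C\alpha_i$, which proves \eqref{eq:replace}.

From $(\eta+g)^2\ge\eta^2/2-g^2$ we obtain
\[
 \PE x_k^2\ge(1-3\alpha_k)\PE x_{k-1}^2+\tfrac12\alpha_k^2\,\PE\eta^2 .
\]
The steps decrease, so induction gives $\PE x_k^2\ge c\alpha_k$. By H\"older's
inequality, $\PE|x_k|\ge(\PE x_k^2)^{3/2}(\PE x_k^4)^{-1/2}\ge c\sqrt{\alpha_k}$.
The bound on the mean follows from
$\PE x_k=(1-h\alpha_k)\PE x_{k-1}-\alpha_k\PE r(x_{k-1})$ and \eqref{eq:kernel}.

By \eqref{eq:replace} and \eqref{eq:kernel}, replacing one observation
changes $\sum_{k\in I}\varphi(x_k)$ by at most $C$ in $L^2$. The Efron--Stein
inequality gives the variance bound.
\end{proof}

For $P_0$ and $P_d$, we also need that the iterates seldom come extremely
close to the minimizer.

\begin{lemma}\label{lem:small-ball}
Suppose that $|\eta|\ge1$ almost surely. Then the model $M_1$ of
Lemma~\ref{lem:oracles} satisfies
$\sum_{k=1}^{n-1}\PP(|\theta_k|\le2n^{-3})\le C$.
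\end{lemma}

\begin{proof}
Condition on $\theta_{k-1}$. If $|\theta_{k-1}|\ge\alpha_k/4$, the Gaussian
summand in the oracle gives $\theta_k$ a density bounded by
$C\alpha_k^{-2}\le Cn^2$. The conditional probability is then at most $C/n$.

If $|\theta_{k-1}|<\alpha_k/4$, the event $|\theta_k|\le2n^{-3}\le\alpha_k/4$
forces $|Y_k|\le1/2$, and hence $|Y_k-\eta(Z_k)|\ge1/2$. By A\ref{a:f},
A\ref{a:F} and Markov's inequality, this has conditional probability at most
$C\theta_{k-1}^4\le C\alpha_k^4$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Gaussian approximation for a general noise law}

The order of the Gaussian approximation error does not depend on the noise
law.

\begin{lemma}\label{lem:gauss}
For $P\in\mathcal P_\kappa$, every $M\in\mathcal M(P,s)$ satisfies
$\Delta_{n,M}\le C(n^{1/2-\gamma}+n^{\gamma-1})$, and some
$M\in\mathcal M(P,0)$ satisfies $\Delta_{n,M}\ge c(n^{1/2-\gamma}+n^{\gamma-1})$.
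\end{lemma}

\begin{proof}
Put $G_{i,k}=\prod_{l=i+1}^k(1-h\alpha_l)$ and
$w_i=\alpha_i\sum_{k=i}^{n-1}G_{i,k}\in[0,C]$. Unrolling the recursion gives
$\sqrt n(\bar\theta_n-\theta^\star)=W+D$, where
\begin{align*}
 W&=-\frac1{\sqrt n}\sum_{i=1}^{n-1}w_i\eta(Z_i),\\
 D&=\frac{x_0}{\sqrt n}\sum_{k=0}^{n-1}G_{0,k}
 -\frac1{\sqrt n}\sum_{i=1}^{n-1}w_i\{g(\theta_{i-1},Z_i)+r(x_{i-1})\}.
\end{align*}
Telescoping shows that
\[
 hw_i\ge h\sum_{k=i}^{n-1}\alpha_{k+1}G_{i,k}=1-G_{i,n},\qquad
 \sum_{i=1}^{n-1}hw_i=\sum_{k=1}^{n-1}(1-G_{0,k})\le n-1 .
\]
Hence $\sum_i|hw_i-1|\le2\sum_iG_{i,n}\le2/(h\alpha_n)$, and
$|\var W/\Sigma_\infty-1|\le Cn^{\gamma-1}$. By \eqref{eq:moments},
$|\PE D|\le Cn^{1/2-\gamma}$.

Let $D^{(i)}$ be the value of $D$ after replacing $Z_i$. The differences of
the $g$-terms after time $i$ are martingale differences.
Lemma~\ref{lem:moments} and \eqref{eq:kernel} therefore give
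\begin{align*}
 \sqrt n\,\norm{D-D^{(i)}}_2
 &\le C\norm{x_{i-1}}_2
 +C\Bigl(\sum_{k\ge i}\norm{x_k-x_k^{(i)}}_2^2\Bigr)^{1/2}
 +C\sum_{k\ge i}\norm{x_k}_4\norm{x_k-x_k^{(i)}}_4\\
 &\le C\sqrt{\alpha_i}.
\end{align*}
By the Efron--Stein inequality, $\var D\le Cs^2$.

We now use the following inequality of \citet{CS}; see also
\citet[(1.5)]{SZ}. If $W'=\sum_i\xi_i(Z_i)$ has centered summands and unit
variance, and $D'$ is a function of the observations, then
\[
 \dk(W'+D',N(0,1))\le6.1\sum_i\PE|\xi_i|^3+\PE|W'D'|
 +\sum_i\PE\bigl|\xi_i\bigl(D'-D'^{(i)}\bigr)\bigr| .
\]
Applying it to $W$ and $D-\PE D$, both divided by $(\var W)^{1/2}$, yields
\begin{equation}\label{eq:centered}
 \dk\bigl(W+D,N(\PE D,\var W)\bigr)\le Cs=o(n^{1/2-\gamma}).
\end{equation}
For $(a,v)$ near zero, $\dk(N(a,1+v),N(0,1))\asymp|a|+|v|$. This proves the
upper bound.

For the lower bound, take $\eta\sim P$, $g=0$, and the objective of
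\citet{BNS}, for which $f'(x)=x+(1-\cos x)/2$. Then $\theta^\star=0$, $h=1$,
and $r(x)\ge\max\{0,x^2/4-x^4/48\}$. For $n/4\le i\le n/2$ we have
$w_i\ge1/2$ and $\PE r(x_{i-1})\ge c\alpha_i$. Thus
$-\PE D\ge cn^{1/2-\gamma}$. For $h=1$, Lemma~B.7 of \citet{BNS} states that
\[
 \frac1n\sum_{i=1}^{n-1}w_i^2=1+2n^{\gamma-1}+o(n^{\gamma-1}).
\]
The left-hand side equals $\var W/\Sigma_\infty$, so \eqref{eq:centered}
gives the lower bound.
\end{proof}

\end{document}
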